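# Minimum Regret of Frozen Index Policies for Non-stationary Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Streaming recommender systems use bandits for decisions such as the choice of embedding size. A cheap way to run such a bandit, used in the DESS algorithm of He et al., is to update only the selected arm. We ask how well *any* index policy of this kind can follow a changing environment, given the stream length $L$ and the variation budget $B$. For deterministic policies with $K$ arms and a fixed context dimension, we prove that the minimax dynamic regret is
$$\Theta\left(\frac{L\ln K}{\ln (KL/B)}\right)\qquad (2\le K\le B\le L/33).$$
Two arms, binary rewards and two change points already force regret of order $L/\ln L$. Randomization changes the picture when changes are few: with $s$ change points, the optimal regret becomes $L^{1-\Theta(1/s)}$. Under a constant variation budget, however, randomized policies still pay $\Omega(L/\ln^2L)$. We also show that DESS as printed has linear regret for every discount factor, and we determine how many global refreshes restore the usual rate $B^{1/3}L^{2/3}$.

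**Keywords:** Non-stationary bandit; Index policy; Dynamic regret; Streaming recommender system

## 1 Introduction

User interests drift, so a bandit that controls a streaming recommender must keep revising its decisions. He et al. [1] treat embedding size search as a non-stationary linear bandit with one reward model per arm. Their algorithm, DESS, selects the arm with the largest discounted upper confidence bound. For fixed dimension, they state a regret bound of order $B^{1/5}L^{4/5}$.

Their paper contains two notions of forgetting. The estimator that is analyzed ([1], Eqs. 6–8) discounts an observation by the number of *interactions* since it was made. The recursion that is run ([1], Eq. 9 and Algorithm 1) touches only the selected arm, so it discounts by the number of later *pulls of that arm*. Apart from a common confidence coefficient, the index of a waiting arm is frozen.

It is natural to ask whether a better index could make this design work, and there are reasons for hope. First, with a known horizon the design costs nothing in stationary bandits, since the minimax optimal policy MOSS [4] has this form. Second, an index may be any function of its arm's history, so it can contain change detectors and forced exploration. Third, indices may drift downward forever, so a waiting arm need not be starved.

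We show that sublinear regret is attainable, but that the saving over linear regret is only logarithmic. Our contributions are the following.

- We determine the minimax dynamic regret of deterministic frozen index policies, jointly in $L$, $K$ and $B$ for $K\le B$ (Theorems 1 and 2).
- We prove that DESS as printed has linear regret on an instance with two change points (Theorem 3).
- We separate randomized from deterministic policies when changes are few, and prove nearly linear lower bounds for randomized policies under a variation budget (Theorem 4).
- We determine, up to logarithms, the trade-off between regret and the number of global refreshes (Corollary 2).

## 2 Related Work

**Non-stationary Bandits.** Besbes, Gur and Zeevi [3] established the rate $(KB)^{1/3}L^{2/3}$, up to logarithms, for unrestricted $K$-armed policies. Linear models have been treated by discounting [7, 8] and by reduction to misspecified bandits [9]. These methods discount or restart according to the global round number. We study what is lost without it.

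**Lower Bounds for Particular Policies.** Garivier and Moulines [5] hide a change in an interval where an arm is rarely sampled. They deduce regret $\Omega(L/\ln L)$ for policies with logarithmic stationary regret. Mendelson and Tadmor [6] prove one-breakpoint lower bounds for specific algorithms, including UCB and sliding-window UCB. We also hide changes, but we assume neither small stationary regret nor a particular index. The main work is to force a policy that explores generously to stop doing so.

**Local Index Policies.** The closest work is by Gore and Kalyanakrishnan [2], who introduced the class under the name *asynchronous local*. They study stationary instances with an unknown horizon, rule out polylogarithmic regret, and attain sub-polynomial regret. Our policies know the horizon, so the obstruction here comes from change alone. Our Lemma 1 is the classical running-minimum description of index policies [10, 11] and is related to their embedding lemma. Algorithm 1 combines stride scheduling [12] with Boltzmann weights (see [13]).

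## 3 Preliminaries

We first state the bandit model and then define the class of policies.

### 3.1 Non-stationary Bandit Model

There are $K\ge2$ arms. In round $l\le L$, the policy sees a context $\mathbf x_l\in\mathbb R^d$, selects an arm $a_l$, and receives a reward $r_l$ with conditional mean $\mu_{l,a_l}$. Here $\mu_{l,a}=\langle\mathbf x_l,\boldsymbol\theta^*_{l,a}\rangle$. The parameters are fixed in advance, while contexts may depend on the past. The dynamic regret is
$$R_L=\sum_{l=1}^L\big(\max_a\mu_{l,a}-\mu_{l,a_l}\big).$$

**Assumption 1 (Boundedness).** Contexts and parameters have norm at most 1. Rewards and means lie in $[0,1]$.

**Assumption 2 (Variation Budget).** $\sum_{l<L}\max_a\|\boldsymbol\theta^*_{l+1,a}-\boldsymbol\theta^*_{l,a}\|_2\le B$.

A *plain instance* has $\mathbf x_l=\mathbf e_1$ and $\boldsymbol\theta^*_{l,a}=\mu_{l,a}\mathbf e_1$. Its rewards come from a *reward family* $(\nu_\mu)$, where $\nu_\mu$ is a law on $[0,1]$ with mean $\mu$. Examples are Bernoulli rewards and noise-free rewards. A *change point* is a round whose mean vector differs from the previous one. Each change point uses at most one unit of budget.

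### 3.2 Frozen Index Policies

**Definition 1 (Frozen Index Policy).** A deterministic frozen policy gives each arm $a$ an index $I_a$. This is an arbitrary function of the current context and of the context–reward pairs from earlier pulls of $a$. The policy selects the largest index, with ties going to the smallest label. The functions may depend on $L$, $K$ and $B$. A randomized frozen policy draws a deterministic one at random before round 1.

The arms may thus share a random seed. They see neither the round number nor each other's histories.

## 4 Methodology

This section describes the order in which a frozen policy executes its pulls, gives an optimal policy, and states the main bounds. Throughout, $c>0$ denotes an absolute constant that may differ between statements.

### 4.1 Frozen Policies as Merged Queues

Consider a plain instance. Draw independent uniform variables $\xi_{a,n}$, and let the $n$-th pull of arm $a$ return the $\xi_{a,n}$-quantile of its current reward law. We call $(\xi_{a,n})_n$ the *noise* of arm $a$. Instances are always compared using the same noise and seed.

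Let $I_a(i)$ be the index after $i$ pulls. The *key* of the $n$-th pull of $a$ is
$$\Big(\max_{0\le i<n}\{-I_a(i)\},\ a,\ n\Big),$$
and keys are ordered lexicographically. A key depends only on earlier rewards of its own arm. The next pull of each arm is called *pending*.

**Lemma 1.** *Each round executes the pending pull with the smallest key. Hence executed keys increase, and all pending keys exceed the last executed key.*

We use the following consequence repeatedly. If an arm is held at a fixed mean from some moment on, its further keys form a sequence that does not depend on the other arms. While the mean is held, the executed members of this sequence are exactly those not exceeding the last executed key.

This explains the obstruction. An arm that improves by $\Delta$ must pack its keys more densely than a slightly worse rival would, because it cannot tell whether that rival exists. After logarithmically many levels, all its pulls fit between two consecutive keys of a zero-mean arm. That arm is then no longer explored.

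### 4.2 Exponential Stride Search Policy

The policy below lets the density of keys grow exponentially with the reward. Put $\Lambda=L/B$, $\eta=\frac12\ln\Lambda$ and $W=\lceil\eta^2\ln\Lambda\rceil$. Partition the unit ball into at most $(1+4\eta)^d$ cells of diameter at most $1/\eta$.

> **Algorithm 1: Exponential Stride Search**
>
> **Initialize:** for each arm $a$ and cell $C$, a clock $v_{a,C}=0$ and an empty buffer.
>
> **Process:** in each round,
> 1. Find the cell $C$ containing $\mathbf x_l$.
> 2. Select the arm $a$ with the largest index $-v_{a,C}$.
> 3. Add the reward to the buffer of $(a,C)$.
> 4. If the buffer holds $W$ rewards, with average $\hat\mu$, add $e^{-\eta\hat\mu}$ to $v_{a,C}$ and empty the buffer.

### 4.3 Theoretical Analysis

**Lemma 2.** *Let $M\ge1$ be an integer, $K\ge4M-2$ and $h\ge22M$. For every deterministic frozen policy and reward family, some plain instance with $h$ rounds and at most $M+1$ change points has expected regret at least $c\,h\ln(2M)/\ln h$.*

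**Theorem 1.** *Let $2\le B\le L/33$ and $Q=\min(K,B)$. Fix a deterministic frozen policy.*

*(a) For every reward family, some plain instance with at most $Q$ change points has $\mathbb ER_L\ge cL\ln Q/\ln L$.*

*(b) Some noise-free plain instance with at most $B$ change points has $R_L\ge cL\ln Q/\ln(QL/B)$.*

**Theorem 2.** *Under Assumptions 1 and 2 with $1\le B<L$, Algorithm 1 satisfies*
$$\mathbb ER_L\le C_d\,\frac{L\ln K}{\ln(KL/B)},$$
*where $C_d$ depends only on $d$.*

Together these give the main result.

**Corollary 1.** *For fixed $d$ and $2\le K\le B\le L/33$, the minimax regret of deterministic frozen policies is $\Theta\big(L\ln K/\ln(KL/B)\big)$. For fixed $K$ and $d$, it is $\Theta(L/\ln(L/B))$ throughout $2\le B\le L/33$.*

The proofs are in Appendices B.1–B.4.

## 5 Further Results and Analysis

We answer three further questions by proof. No experiments are reported.

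- **RQ1:** What is the regret of DESS itself?
- **RQ2:** Does randomization remove the obstruction?
- **RQ3:** How many global refreshes remove it?

The proofs are in Appendices B.5–B.7.

### 5.1 Regret of DESS (RQ1)

The confidence coefficient $\beta_l$ of DESS depends on $l$, so Theorem 1 does not apply literally. A direct argument gives a stronger conclusion.

**Theorem 3.** *Run the bandit in Algorithm 1 of [1] with $K=2$, norm bounds $U=S=1$, and fixed $d,\lambda,\sigma>0$. For every sufficiently large $L$ divisible by 3, there is a noise-free plain instance with two change points on which $R_L\ge L/6$ for all $\gamma\in(0,1)$ and $\delta\in[1/L,1)$.*

Thus the sublinear bound in Corollary 1 of [1] fails for the printed recursion. This does not concern the globally discounted estimator or the empirical results of [1].

### 5.2 Effect of Randomization (RQ2)

**Theorem 4.** *Fix a reward family and consider plain instances.*

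*(a) If $L$ is sufficiently large and $\ln^3L\le Q=\min(K,B)\le L$, every randomized frozen policy has $\mathbb ER_L\ge cL\ln Q/\ln L$ on some instance with variation at most $B$.*

*(b) For $2\le s\le L/4$, every randomized frozen policy has $\mathbb ER_L\ge c\,s^{-2}L^{1-2/(s-1)}$ on some instance with at most $s$ change points and variation at most 2.*

*(c) For fixed $K$ and $s$, some randomized frozen policy has $\mathbb ER_L=O(L^{1-1/(2s+9)})$ on all instances with at most $s$ change points.*

By (a) and Theorem 2, the rate in Corollary 1 is also optimal among randomized policies when $\ln^3L\le K\le B\le L^{1-\alpha}$, for any fixed $\alpha>0$. Taking $s=\lceil\ln L\rceil+1$ in (b) gives $\Omega(L/\ln^2L)$ for all $K,B\ge2$. Part (c) and Theorem 1(a) give a polynomial separation between randomized and deterministic policies with two arms and two change points.

### 5.3 Number of Global Refreshes (RQ3)

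DESS processes its stream in $T$ equal segments. Call a deterministic policy *$T$-refreshed* if, at the start of each segment, it may use the entire history to choose a new frozen policy.

**Corollary 2.** *Fix $K$. Let $2\le B\le L/K$, and let $L/T\ge22$ be an integer. On plain instances, the minimax regret of $T$-refreshed policies is, up to logarithmic factors,*
$$\min(B,T)\,L/T+B^{1/3}L^{2/3}.$$

Up to logarithms, $B^{2/3}L^{1/3}$ refreshes are therefore necessary and sufficient for the unrestricted rate.

## 6 Conclusion

Updating only the selected arm is harmless in a stationary bandit with a known horizon. Under a variation budget it forces nearly linear regret, whatever the index. We found the exact order for deterministic policies with $K\le B$, and for randomized policies with $\ln^3L\le K\le B\le L^{1-\alpha}$. Two gaps remain. For randomized policies with fixed $K$ and $B$, our bounds are $L/\ln^2L$ and $L/\ln L$. When $K$ is much larger than $B$, we have not determined the dependence on $K$.

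## A Notations

| Symbol | Meaning |
|---|---|
| $K,\ d$ | Number of arms and context dimension |
| $L,\ T$ | Number of rounds and of segments |
| $B,\ s$ | Variation budget and number of change points |
| $Q,\ \Lambda$ | $\min(K,B)$ and $L/B$ |
| $\eta,\ W$ | Weight exponent and batch size |
| $\Delta$ | Spacing of mean levels in a lower bound |

Other symbols are local to each proof.

## B Theorem Proof

Several lower bounds use a random instance drawn independently of the noise and seed. Averaging then gives a fixed instance with at least the same expected regret.

### B.1 Proof of Lemma 1

Suppose the $n$-th pull of $a$ is executed while the $n'$-th pull of $b\ne a$ is pending. For each $i<n$, pull $i+1$ of $a$ was executed when $b$ had some number $i'<n'$ of pulls. At that time $(-I_a(i),a)<(-I_b(i'),b)$. Maximizing over $i$ shows that the key of $a$ is smaller than the pending key of $b$. The remaining claims follow because each arm's keys increase. ∎

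### B.2 Proof of Lemma 2

Extend the indices arbitrarily to histories of all lengths. Fix two disjoint groups of $2M-1$ arms each. All other arms always have mean zero. Put
$$H=M\lfloor h/(22M)\rfloor\ge h/44,\qquad g=\lceil M/16\rceil,\qquad z_1=2H,\qquad z_{j+1}=\lfloor z_j/(2g)\rfloor.$$
Let $m$ be the first index with $z_m=0$, and let $\Delta=1/m$. Then $\sum_jz_j\le4H$. Since $2M\le(2g)^5$,
$$m\le2+\frac{\ln(2H)}{\ln(2g)}\le\frac{15\ln h}{\ln(2M)}.$$
It therefore suffices to force expected regret $\Delta H/64$.

**Positions.** Mean zero forces reward zero, so the run with all means zero is deterministic. Let $p_1<p_2<\cdots$ be its keys. The *position* of a key $v$ is the number of $p_i\le v$. The position of a run is that of its last executed key, and is initially 0.

Suppose a run has finite position $\pi$ and arm $a$ has had mean zero so far. By Lemma 1, $a$ has executed exactly its pulls among $p_1,\dots,p_\pi$, and its pending key is at least $p_{\pi+1}$. Let $N_a(\mu,\pi,z)$ be the number of its further keys with position at most $\pi+z$, if it is now held at mean $\mu$. This depends only on the noise of $a$, and $N_a(\mu,\pi,0)=0$.

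Call a group $G$ *$j$-dense at $\pi$* if
$$\Pr\Big[\sum_{a\in G}N_a(j\Delta,\pi,z_j)\ge4H\Big]\ge\frac12.\tag{1}$$
No group is $m$-dense at any position.

**The first level.** One group $G$ owns at most $H$ of $p_1,\dots,p_{2H}$. Suppose it is not 1-dense at 0. Give it mean $\Delta$ throughout, and give all other arms mean zero. With probability at least $1/2$, fewer than $6H$ pulls have position at most $2H$, so all of them are executed. At least $H$ of them are outside $G$. The expected regret is at least $\Delta H/2$, and we are done.

Otherwise, take the largest $j$ for which some group $G$ is $j$-dense at some $\pi\le z_1+\dots+z_{j-1}$. Then $j<m$, and the other group $G'$ is not $(j+1)$-dense at any $\pi'\le\pi+z_j$.

**The instance.** All means are zero for $\pi$ rounds. From then on, $G$ has mean $j\Delta$. Wait $t$ further rounds, where $t$ is uniform on $\{0,2H\}$. Then run $M$ consecutive windows of $q=16H/M$ rounds each.

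Order $G'$ uniformly at random. In window $i$, its $i$-th arm, called the *challenger*, has mean $(j+1)\Delta$, and the rest of $G'$ has mean zero. The means of the last window are kept until round $h$. There are at most $M+1$ change points, and the windows end by round $22H\le h$. Inside a window, every pull of a non-challenger costs at least $\Delta$.

**The waiting time.** Let $\pi_0$ be the position when the windows begin, and put $\bar\pi=\min(\pi_0+z_j/2,\ \pi+z_j)$. Let $E$ be the event that, at this moment, at least $H$ unexecuted pulls of $G$ have position at most $\bar\pi$. It is determined by $t$ and the noise of $G$. We claim that $\Pr[E]\ge1/4$.

Assume the event in (1), and let $\pi''$ be the position after a wait of $2H$ rounds.

- If $\pi''\ge\pi+z_j/2$, then $t=2H$ gives $\bar\pi=\pi+z_j$. At least $2H$ of the pulls counted in (1) remain, so $E$ holds.
- Otherwise, at most $z_j/2\le H$ of these $2H$ rounds go to arms outside $G$. So $G$ has at least $H$ further pulls with position at most $\pi''<\pi+z_j/2$, and $E$ holds for $t=0$.

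This proves the claim. Now fix $t$ and the noise of $G$ so that $E$ holds.

**The windows.** Call a window starting at position $\pi'$ *fast* if $\pi'>\bar\pi$, or if its challenger $a$ satisfies
$$N_a((j+1)\Delta,\pi',z_{j+1})<q/2.\tag{2}$$
Condition on the identities and noise of the earlier challengers. This fixes $\pi'$. It leaves the noise of the unused arms of $G'$ independent, since those arms have only returned zeros.

If $\pi'\le\bar\pi$, then $G'$ is not $(j+1)$-dense at $\pi'$. So with probability at least $1/2$, the counts in (2) sum to less than $4H=Mq/4$ over the unused arms. There are at least $M$ unused arms, so at least half of them then satisfy (2). Hence each window is fast with probability at least $1/4$. The number $F\le M$ of fast windows has mean at least $M/4$, which gives $\Pr[F\ge M/8]\ge1/8$.

Suppose $F\ge M/8$. If the position after the last window exceeds $\bar\pi$, then by $E$ at least $H$ pulls of $G$ were executed inside the windows.

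Otherwise, every fast window satisfies (2). If its challenger is pulled at least $q/2$ times, the position advances by at least $z_{j+1}+1>z_j/(2g)$. The total advance is at most $z_j/2$, so this happens in at most $g-1<M/16$ fast windows. More than $M/16$ windows therefore contain more than $q/2$ non-challenger pulls each, for a total exceeding $H/2$.

In both cases the regret is at least $\Delta H/2$. Its expectation is at least $\frac14\cdot\frac18\cdot\Delta H/2=\Delta H/64$. ∎

### B.3 Proof of Theorem 1

Take $M=\lfloor\min((K+2)/4,\ B-1)\rfloor\ge1$. Then $K\ge4M-2$ and $M+1\le Q\le8M\le(2M)^3$. Lemma 2 with $h=L$ gives (a).

For (b), let $N=\lfloor(B+1)/(M+2)\rfloor\ge1$ and $h=\lfloor L/N\rfloor$. Then $22M\le h\le4QL/B$ and $Nh\ge L/2$. After a fixed noise-free prefix, the remaining policy is again a deterministic frozen policy. We may therefore apply Lemma 2 to $N$ consecutive blocks of length $h$, keeping the last means in any leftover rounds.

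This uses at most $N(M+1)+N-1\le B$ change points. Since $\ln h\le2\ln(QL/B)$, summing the regrets gives (b). ∎

### B.4 Proof of Theorem 2

If $K>\Lambda^{1/4}$, then $\ln K/\ln(K\Lambda)\ge1/5$, and $R_L\le L$ suffices. Assume $K\le\Lambda^{1/4}$, and put $\varepsilon=1/\eta$.

**Periods and batches.** Cut the stream greedily into intervals of internal variation at most $\varepsilon$. Cut it also at the multiples of $\lfloor\Lambda\rfloor$. This gives at most $B(\eta+3)$ *periods*, each of length at most $\Lambda$.

A cell's clocks change only when a buffer fills. The visits to a cell therefore form consecutive *batches* of $W$ pulls of a single arm. For each period and cell, at most $2W$ visits belong to batches that are not completely contained in the period.

Whether a round belongs to a given batch is known before its reward is drawn. Consider the batch, if any, that starts at a given round, truncated at the end of the period. By the Azuma–Hoeffding inequality, its total noise exceeds $\varepsilon W$ in absolute value with probability at most $2e^{-2W\varepsilon^2}\le2\Lambda^{-2}$. A period contains such a batch with probability at most $2/\Lambda$. These periods contribute at most $2L/\Lambda$ to the expected regret.

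**Counting batches.** Fix any other period and a cell visited in it. Let $m_a$ be the means at the first such visit, let $*$ be a best arm at that visit, and put $\Delta_a=m_*-m_a$. At the other visits, the means are within $2\varepsilon$ of $m_a$. So a pull of $a$ costs at most $\Delta_a+4\varepsilon$, and the averages of contained batches of $a$ are within $3\varepsilon$ of $m_a$.

Let $n_a$ count the contained batches of $a$, and assume there is at least one contained batch. Let $v^-$ and $v^+$ be the smallest clock at the start of the first and last contained batch.

Only a smallest clock is ever increased, and by at most 1. Hence the clocks of a cell always differ by at most 1. The clock of $*$ thus moves from at most $v^-+1$ to at least $v^+$, which gives
$$v^+-v^-\le1+n_*e^{-\eta m_*+3}.$$
Each contained batch of $a$ starts with its clock in $[v^-,v^+]$ and increases it by at least $\max(e^{-\eta},e^{-\eta m_a-3})$. Therefore
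$$n_a\le1+e^\eta+n_*e^{6-\eta\Delta_a}.$$

Put $n'_*=n_*$, put $n'_a=\max(0,n_a-1-e^\eta)$ for $a\ne*$, and let $n'=\sum_an'_a$. Whenever $n'_a>0$, we have $\eta\Delta_a\le6+\ln(n'/n'_a)$. Entropy on $K$ points is at most $\ln K$, so
$$\sum_an_a\Delta_a\le K(1+e^\eta)+n'\,\frac{6+\ln K}{\eta}.$$

**Summation.** Multiplying by $W$ and summing over periods and cells gives
$$\mathbb ER_L\le\frac{L(10+\ln K)}{\eta}+\frac{2L}{\Lambda}+B(\eta+3)(1+4\eta)^dW(2+K+Ke^\eta).$$
The last term is $O_d(L\Lambda^{-1/4}\ln^{d+4}\Lambda)=O_d(L/\ln\Lambda)$. Since $\ln(K\Lambda)\le\frac54\ln\Lambda$, the theorem follows. ∎

### B.5 Proof of Theorem 3

**The index.** Put
$$g_n=\sum_{i=0}^{n-1}\gamma^i,\qquad V_n=\lambda+g_n,\qquad \widetilde V_n=\lambda+\sum_{i=0}^{n-1}\gamma^{2i},\qquad u_n=\frac{\sqrt{\widetilde V_n}}{V_n},\qquad \phi_n=\frac{g_n}{V_n}.$$
With context $\mathbf e_1$, an arm with $n$ pulls has DESS index $\phi_n\bar r+\beta_lu_n$. Here $\bar r$ is the discounted average of its rewards, and
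$$\beta_l=\sqrt\lambda+\sigma\sqrt{\psi(l)},\qquad \psi(l)=2\ln\frac1\delta+d\ln\Big(1+\frac{1-\gamma^{2l}}{\lambda d(1-\gamma^2)}\Big).$$
The function $\psi$ is nonnegative, increasing and concave. So $\beta_L\le2\beta_l$ for $l\ge L/4$. Also $\beta_L^2=O(\ln L)$. All estimates in this proof are uniform in $\gamma$ and $\delta$.

Since $\gamma^nV_n\le\widetilde V_n$,
$$\frac{u_{n+1}^2}{u_n^2}=\frac{1+\gamma^{2n}/\widetilde V_n}{(1+\gamma^n/V_n)^2}<1.$$
Let $e_n=u_n-u_\infty\ge0$. For $n\ge1$, using $V_n\ge n\gamma^n$,
$$e_n\le u_n(1-V_n/V_\infty)\le\gamma^nV_n^{-1/2}\le n^{-1/2}.$$
Subtracting $\beta_lu_\infty$ from both indices does not change the selection. We may therefore use the index $\phi_n\bar r+\beta_le_n$. Note that $\phi_n$ increases and $\phi_1=1/(1+\lambda)$.

**The instance.** First let arm 2 pay zero throughout. Let arm 1 pay $1/20$ up to round $L/3$, and $1/2$ afterwards. Arm 1 is pulled within two rounds, and its index is then always at least $\phi_1/20$. Since $e_n\le n^{-1/2}$, arm 2 is pulled $O(\ln L)$ times in total.

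For large $L$, there is consequently a round in $[L/4,L/3]$ at which arm 1 is selected with $n_0\ge L/4$ earlier pulls. At that round the index of arm 2 is at most $\phi_{n_0}/20+o(1)$. It stays at most $\phi_{n_0}/10+o(1)$ afterwards, because $e_n$ decreases and $\beta_l$ at most doubles.

After round $2L/3$, at least the most recent third of the rewards of arm 1 equal $1/2$. Its index is then at least $\phi_{n_0}/6$. So arm 2 is never selected after round $2L/3$. Raising its mean to 1 in these rounds leaves the run unchanged and gives regret at least $L/6$. ∎

### B.6 Proof of Theorem 4

**Part (a).** Put
$$M=8\lceil Q^{1/4}\rceil,\qquad m=\lceil17\ln L/\ln Q\rceil,\qquad \Delta=\frac1{2m},\qquad q=2\Big\lfloor\frac{L}{4mM}\Big\rfloor.$$
Since $m=O(Q^{1/3})$, for large $L$ we have $1+65m^2M\le Q$ and $q\ge L/(4mM)$. Choose one *witness* arm and disjoint groups $G_1,\dots,G_m$ of $65mM$ other arms each. All means start at zero.

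The instance has $m$ stages. In stage $j$, order $G_j$ at random and draw $u_j$ uniformly from $\{1,\dots,M\}$. Play $u_j-1$ windows of $q$ rounds. In window $i$, the $i$-th arm of $G_j$, the challenger, has mean $j\Delta$, after which it returns to zero. At the end of the stage, all unused arms of $G_j$ rise to $j\Delta$ permanently. The stages take at most $L/2$ rounds and use at most $mM+1\le B$ change points.

After stage $j$, merge by key all past and future pulls of the witness and of the permanently raised arms. Let $Z_j$ count the unexecuted witness pulls among the first $L$ merged pulls. Then $Z_0=L$ and $Z_j\le Z_{j-1}$. As long as these arms keep their means, at most $Z_j$ further witness pulls occur.

For the analysis, imagine stage $j$ continued through all $M$ windows. This imagined run is independent of $u_j$. Let $z_i$ count its witness pulls in window $i$, so that $\sum_iz_i\le Z_{j-1}$. Call a window *costly* if its challenger gets fewer than $q/2$ pulls. At the start of a window, let $\kappa_a$ be the $(q/2)$-th further key of an unused arm $a\in G_j$, if it were raised now.

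Consider three conditions on window $u_j$, whose challenger we call $b$.

1. $z_{u_j}\le8Z_{j-1}/M$. This fails with probability at most $1/8$.
2. At least one eighth of the unused arms, counting $b$, have $\kappa_a\le\kappa_b$. Since $b$ is uniform among them, this fails with probability at most $1/8$.
3. The window is not costly.

Let $C_j$ be the expected number of costly windows actually played in stage $j$. Window $i$ is played with probability $(M-i)/M$, which is at least $1/8$ for $i\le7M/8$. So condition 3 fails with probability at most $1/8+8C_j/M$.

Under condition 2, the permanent rise creates at least $8mM\cdot q/2\ge L$ pulls with key at most $\kappa_b$. Under condition 3, every unexecuted witness pull with a key below $\kappa_b$ is counted in $z_{u_j}$. The three conditions together therefore give $Z_j\le8Z_{j-1}/M$.

If $\sum_jC_j\ge mM/64$, the expected regret is at least $\Delta(q/2)mM/64\ge\Delta L/512$, as required.

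Otherwise, the expected number of stages violating a condition is at most $m/2$. With probability at least $1/3$, at least $m/4$ stages satisfy all three, and then $Z_m\le L(8/M)^{m/4}<1$. Raise the witness to mean 1 after stage $m$. On this event it is never pulled again, while all other means are at most $1/2$. The expected regret is at least $L/12$.

**Part (b).** Put
$$H=\lfloor L/4\rfloor,\qquad w=\lfloor H/s\rfloor,\qquad \Delta=\frac1{4s},\qquad \rho=L^{-2/(s-1)},\qquad R=\frac{\rho\Delta w}{768}.$$
Suppose every instance in the stated class has expected regret at most $R$. We derive a contradiction.

Let $\tau_1=1$, and let the increments $\tau_{j+1}-\tau_j$ be independent and uniform on $\{1,\dots,w\}$. In instance $\mathcal I_j$, for $j\le s$, arm 1 rises to $2i\Delta$ at round $\tau_i$ for each $i\le j$. All other means are zero. Let $Z_j$ count the pulls of arm 2 in $\mathcal I_j$ during $[\tau_j,\tau_j+H)$.

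Fix $j<s$ and write $\tau=\tau_{j+1}$. Obtain $\mathcal A$ from $\mathcal I_j$, and $\mathcal B$ from $\mathcal I_{j+1}$, by raising arm 2 to $(2j+1)\Delta$ at round $\tau$. All four instances agree before $\tau$. Let $X_j$ be the total number of suboptimal pulls during $[\tau,\tau+2H)$ in $\mathcal I_j$, $\mathcal A$ and $\mathcal B$. Then $\mathbb EX_j\le3R/\Delta$.

Assume $X_j\le H/4$, and count keys from round $\tau$. Lemma 1 gives two comparisons.

- From $\mathcal B$: the $H$-th key of raised arm 1 precedes the $H$-th key of raised arm 2.
- From $\mathcal A$: the latter precedes the $(X_j+1)$-th key of unraised arm 1.

Every pull counted in $Z_{j+1}$ precedes the first of these keys, and hence the last. In $\mathcal I_j$, that last key is executed within $2X_j+1$ rounds. Thus
$$Z_{j+1}\le\#\{\text{pulls of arm 2 in }\mathcal I_j\text{ during }[\tau,\tau+2X_j)\}\le Z_j.\tag{3}$$
The second inequality uses $w\le H/2$.

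Let $Y_j$ count the pulls of arm 2 in $\mathcal I_j$ during $[\tau,\tau+2\lfloor\rho w/32\rfloor)$. Given the run on $\mathcal I_j$, the time $\tau$ is uniform on $w$ values, so $Y_j$ has conditional mean at most $\rho Z_j/16$. By Markov's inequality, each of the events $Y_j>\rho Z_j/2$ and $X_j>\rho w/32$ has probability at most $1/8$. By (3), $Z_{j+1}\le\rho Z_j/2$ with probability at least $3/4$.

So with probability at least $1/2$, at least half of the $s-1$ steps contract in this way. Moreover,
$$\Pr[\text{some }X_j>H/4]\le\frac{12sR}{\Delta H}\le\frac1{64},$$
and outside this event no step increases $Z_j$. With probability at least $1/4$, therefore, $Z_s\le H\rho^{(s-1)/2}<1$.

Modify $\mathcal I_s$ by raising arm 2 to mean 1 at round $\tau_s$. When $Z_s=0$, this goes unnoticed for $H$ rounds. The expected regret is at least $H/8>R$. Every instance used has at most $s$ change points and variation at most 2, so this is a contradiction.

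**Part (c).** Put $n=\lfloor L^{1/(2s+9)}\rfloor$, $h=\lceil L/n\rceil$ and $W=\lceil n^4\ln L\rceil$. Define words over $\{0,\dots,n\}$ by
$$P_r(i)=P_r(i+1)\,\big[\,i\ \ P_{r-1}(i+1)\,\big]^n,$$
where the exponent denotes repetition, and $P_{-1}(i)$ and $P_r(n+1)$ are empty. All letters of $P_r(i)$ are at least $i$. By induction, $P_s(0)$ has length at most $(3n^2)^{s+1}$.

Draw $\omega$ uniformly from $[0,1)$ and $t$ uniformly from $\{0,\dots,h-1\}$. The *level* of a number $\mu$ is $\lfloor n\mu+\omega\rfloor$. The policy pulls arm 1 for $t$ rounds and then reads $P_s(0)$. For each letter $i$ it runs two phases.

1. *Probe:* each arm in turn takes $W$ pulls.
2. *Harvest:* each arm whose probe average has level at least $i$ takes $h$ pulls.

This is a frozen policy. Number all potential pulls in this fixed order, and let each arm's index be minus the number of the next pull it will take. That number depends only on its own rewards and the seed.

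There are at most $N=KW(3n^2)^{s+1}=O(L/n^2)$ probe rounds. Each probe round is congruent modulo $h$ to one of $t+1,\dots,t+N$. Hence, except with probability
$$sN/h+2K(s+1)/n+2/L=O(1/n),$$
all of the following hold:

- No change point is a probe round.
- For every mean $\mu$ in the instance, $n\mu+\omega$ is more than $1/n$ from every integer.
- Every completed probe has average noise at most $1/n^2$ in absolute value.

On this event, probes report the true levels, and after the initial delay the means change only during harvests. Let $y$ denote the current largest level.

*Claim.* If the run enters $P_r(i)$, for $r\ge0$, with at most $r$ change points remaining, then every harvest in this word begins with $y$ equal to its letter. If the run continues beyond the word, it leaves with $y<i$.

We use induction on $r$ and downward induction on $i$. The case $i=n+1$ is trivial. The prefix $P_r(i+1)$ satisfies the claim, so $y\le i$ at the first letter $i$. Any harvest there has $y=i$.

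Consider the following copy of $P_{r-1}(i+1)$. If $y\le i$ on entry, the copy contains no harvest and hence no change. Otherwise a change has just occurred, so at most $r-1$ remain and the induction hypothesis applies. In both cases $y\le i$ on exit, and the argument repeats.

If all $n$ letters $i$ have a harvest, the horizon is exhausted. Otherwise $y<i$ at one of them, and the rest of the word contains no harvest or change. This proves the claim.

Since $y\ge0$, the word $P_s(0)$ lasts until the horizon. Each harvested pull costs at most $1/n$, except in the at most $s$ harvest phases that contain a change point. The expected regret is at most
$$h+N+sKh+L/n+O(L/n)=O(L/n).\qquad∎$$

### B.7 Proof of Corollary 2

**Lower bound.** Apply Lemma 2, with $M=1$ and noise-free rewards, to each of the first $\min(T,\lfloor(B+1)/3\rfloor)$ segments in turn. This uses at most $B$ change points and gives regret $\Omega(\min(B,T)L/(T\ln L))$.

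The other term follows from Theorem 1 of [3]. It states that, with Bernoulli rewards and $1/K\le B\le L/K$, every policy has worst-case regret at least $c(KB)^{1/3}L^{2/3}$.

**Upper bound.** Let $h$ be the least multiple of $L/T$ that is at least $(L/B)^{2/3}$. Every $h$ rounds, restart the frozen index $\hat\mu+\sqrt{2\ln L/n}$. Here $n$ and $\hat\mu$ are the arm's pull count and average since the restart, and unpulled arms come first.

By the Azuma–Hoeffding inequality, all noise averages are at most their bonuses in absolute value, except with probability $O(1/L)$. In an epoch with variation $b$, a pull of an arm with $n\ge1$ earlier pulls then costs at most $2b+2\sqrt{2\ln L/n}$. Summing over pulls and epochs gives
$$\mathbb ER_L=O\big(Bh+L\sqrt{\ln L/h}\big)=O\big(BL/T+B^{1/3}L^{2/3}\sqrt{\ln L}\big).$$
When $T<B$, the bound $R_L\le L$ suffices. ∎
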